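# Tight One-Round Bounds for Conjunctive Queries on Heterogeneous Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the evaluation of a full Conjunctive Query without self-joins in one communication round, on $p$ machines with different cost functions. Frisk and Koutris determined the optimal load up to a logarithmic factor for relations of equal cardinality, and left general queries with unequal cardinalities open. We solve this problem and remove the logarithm. For every such query and all cost functions satisfying a doubling condition, we determine the optimal load up to a constant factor. The result covers a class of skew-free databases, of any density bounded away from 1, that includes matching and dense databases. It assumes that each relation is held by one server and, unless the input is dense, that the input size exceeds $p$ by a polylogarithmic factor.

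We prove two extensions. For arbitrarily skewed inputs with known heavy values, we obtain constant-factor bounds when the input is polynomially larger than $p$ and the domain is large. For tree networks with the data at the root and routers that treat each relation separately, one maximum flow characterizes the required link capacities up to a polylogarithmic factor. On such networks, applying the single-level bound to every cut can be off by a polynomial factor.

## 1 Introduction

Parallel joins are usually analyzed in the massively parallel computation (MPC) model [2], which charges an algorithm for the largest number of bits that any machine receives. This measure treats all machines alike, although real clusters mix several kinds of hardware.

Frisk and Koutris [8] therefore gave each machine $c$ its own cost function $g_c$ and defined the load as the largest cost incurred. Consider linear costs $g_c(N)=N/w_c$ and relations of $m$ tuples each over a domain $[n]$. On matching and dense databases, their main result places the one-round load between
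$$\Omega\big(m/\|\mathbf w\|_{\tau^*}\big)\quad\text{and}\quad O\big(m\log n/\|\mathbf w\|_{\tau^*}\big),$$
where $\tau^*$ is the fractional edge packing number. For unequal cardinalities they prove a general lower bound. They match it within $\log n$ for the cartesian product, binary join, star and triangle queries, and pose the general case as an open problem.

**Our Contributions.** All results concern full Conjunctive Queries without self-joins, with each relation initially on its own server.

- We determine the optimal load up to a constant factor for every query, for unequal cardinalities, and for all doubling cost functions (Sections 4–6, Theorem 7). The inputs are *balanced* databases, a class that contains both classes of [8] and covers the densities in between. Inputs that are not dense must have at least $p\cdot\operatorname{polylog}n$ bits. If tuples are instead placed arbitrarily at the start, our algorithm loses at most a factor $O(\log n)$.

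- We give constant-factor bounds for arbitrarily skewed inputs (Section 7). Here heavy values must be known, and the largest cardinality $m$ must satisfy $(p\log n)^{2k+2}\le m\le\sqrt n$, where $k$ is the number of variables.

- We replace the single layer of machines by an arbitrary tree, with the data at the root and routers that treat each relation separately (Section 8). On balanced or matching databases, our algorithm exceeds any feasible choice of link capacities by at most a factor $\operatorname{polylog}n$.

- Frisk and Koutris ask whether optimal hyperrectangles can be chosen to grow with the weight of the machine. We show that they cannot. On a tree of height two, this makes the cut version of their lower bound polynomially loose (Section 8.4).

**Technical Ideas.** As in [8], machines are responsible for hyperrectangles, or *boxes*, in the space of potential answers. The packing procedure of [8] needs the shapes of these boxes to be nested. We avoid this requirement by giving each machine a constant number of boxes and applying a classical covering argument. The logarithm disappears once a relation is measured by its information content and the contents of a box are encoded jointly.

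On a tree, nesting is unavoidable, since a machine sees only what its router saw. Our main technical step extracts a distribution over nested chains of boxes from an arbitrary algorithm, whatever encoding it uses. This distribution is a flow, and any such flow can be rounded back into an algorithm.

## 2 Related Work

**MPC Algorithms.** The HyperCube algorithm originates with Afrati and Ullman [1]. Beame, Koutris and Suciu [2] proved it optimal on matching databases for identical machines. Section 5 follows their method of counting known tuples and applying Friedgut's inequality [6]. The same authors determined the worst-case one-round load under skew up to polylogarithmic factors [14], and Section 7 uses their decomposition into residual queries. Recent multi-round algorithms such as [7] assume identical machines.

**Topology-aware Algorithms.** The model of [3] attaches costs to network links. On symmetric trees, tight or nearly tight bounds are known for set intersection, cartesian products of equal-size sets and sorting [13], and for binary joins [12]. These papers allow the data to start at the compute nodes. We keep the data at the root, but treat all full queries.

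**Covering and Rounding.** Choosing each machine's box by a linear program was suggested in [8]. Dinh and Demmel [5] study a closely related program for loop tilings with bounded sides. Covering a cube slab by slab is classical; see Moon and Moser [17] and Groemer [10]. We claim no novelty for Lemma 3. Our rounding on trees adapts ideas of Garg, Konjevod and Ravi [9] and the second-moment method for tree percolation [15]. The extraction of boxes starts from a pointwise form of the chain-rule proof of Shearer's inequality [4].

## 3 Background

**Conjunctive Queries.** Fix a full query $q$ without self-joins, with variables $x_1,\dots,x_k$ and atoms $S_1,\dots,S_l$. Atom $S_j$ has $r_j\ge1$ distinct variables. We write $i\in S_j$ if $x_i$ occurs in $S_j$, and $\mathbf a_j$ for the projection of $\mathbf a\in[n]^k$ on $S_j$. For weights $\mathbf u\ge0$ on the atoms, let $u(x_i)=\sum_{j:\,i\in S_j}u_j$. The vector $\mathbf u$ is a *fractional edge packing* if $u(x_i)\le1$ for all $i$. The largest value of $\sum_ju_j$ over packings is $\tau^*$.

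**Computation Model.** Each relation is held by its own server, as in the lower bounds of [2, 8]. All parties know $n$, the cardinalities and the capacities, and they share random bits. Each server sends one bit string to each machine, and each machine then reports a set of tuples. Local computation is free.

An algorithm *computes $q$ within capacities* $\mathbf N=(N_1,\dots,N_p)$ on a class of databases if, for every database in the class:

1. machine $c$ never receives more than $N_c$ bits;
2. only true answers are reported;
3. with probability at least $1/2$, all answers are reported.

Our algorithms drop tuples when a message would exceed its budget, and we count this as a failure. The *load* is $\max_c g_c(N_c)$, where $N_c$ is the largest number of bits that $c$ can receive.

**Input Distributions.** Relation $S_j$ has $m_j\ge1$ tuples over $[n]$. Define
$$\rho_j=m_j/n^{r_j},\qquad M_j=m_j\log(1/\rho_j),\qquad M=\max_jM_j,$$
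with logarithms in base 2. We assume $\rho_j\le\theta$ for a constant $\theta<1$. Then $M_j$ is, up to a constant factor, the number of bits needed to describe a set of $m_j$ tuples.

Fix a constant $\Delta\ge2k+1$. Relation $S_j$ is *balanced* if, for every set $U$ of its attributes, each assignment of values to $U$ occurs in at most
$$\Delta\big(m_j/n^{|U|}+\log n\big)$$
tuples. It is a *matching* if no value occurs twice in a column, and *dense* if $\rho_j\ge1/\Delta$. A database has one of these properties if all its relations do.

Matching and dense databases are balanced. In particular, for $\Delta\ge1/\theta$, the $\theta$-dense databases of [8] are exactly the balanced databases with $m_j=\theta n^{r_j}$. Hidden constants depend only on $q,\theta,\Delta$, and $n$ is assumed to exceed a sufficiently large such constant.

## 4 The Upper Bound

A *shape* is a vector $\lambda\in(0,1]^k$, and its *volume* is $|\lambda|=\prod_i\lambda_i$. The shape *fits* capacity $N$ if
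$$M_j\prod_{i\in S_j}\lambda_i\le N\qquad\text{for all }j.$$
Since $M_j/n^{r_j}=\rho_j\log(1/\rho_j)<1$, the shape $(1/n,\dots,1/n)$ fits every $N\ge1$. For $N\ge1$ define
$$\varphi(N)=\max\{|\lambda| : \lambda\in[1/n,1]^k\text{ fits }N\},$$
and let $\varphi(N)=0$ for $N<1$. Put $\Phi(\mathbf N)=\sum_c\varphi(N_c)$. Our size assumption is
$$\text{the input is dense,}\quad\text{or}\quad M\ge p\log^{k+2}n. \tag{$\star$}$$

**Theorem 1 (Upper Bound).** *Assume $(\star)$ and $\Phi(\mathbf N)\ge1$. Then $q$ can be computed on balanced databases within capacities $O(N_c)$, with success probability at least $1-1/n$. On dense inputs the algorithm is deterministic.*

We first study the best shape for one machine, then position the boxes, and finally count bits.

### 4.1 Partitioning the Space

Write $y_+=\max\{y,0\}$.

**Lemma 2.** *The function $\varphi$ has the following properties.*

1. *$\varphi(N)\le N/M$, and $\varphi(tN)\ge\min\{1,t\varphi(N)\}$ for $t\ge1$.*
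2. *For $N\ge1$,*
$$\varphi(N)=\min_{\mathbf u\in[0,1]^l}\ \prod_j\Big(\frac N{M_j}\Big)^{u_j}\prod_i n^{(u(x_i)-1)_+}.$$
3. *For $N\ge\max\{1,M/n\}$, this minimum is attained at a fractional edge packing.*

*Proof.* (1) The volume of a shape is at most the volume of any of its projections, which gives the first inequality. For the second we may assume $N\ge1$. Enlarge the sides of an optimal shape until its volume has grown by a factor $t$ or all sides equal 1. No projection grows by more than a factor $t$.

(2) With $\xi_i=\log(1/\lambda_i)$, the number $\log(1/\varphi(N))$ is the value of the feasible linear program
$$\min\sum_i\xi_i\quad\text{subject to}\quad\sum_{i\in S_j}\xi_i\ge\log(M_j/N),\qquad0\le\xi_i\le\log n.$$
By duality this equals
$$\max_{\mathbf u\ge0}\ \sum_ju_j\log(M_j/N)-\log n\sum_i(u(x_i)-1)_+.$$
Lowering a weight $u_j>1$ to 1 changes the objective by $(u_j-1)\log(Nn^{r_j}/M_j)\ge0$. So we may take $\mathbf u\in[0,1]^l$.

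(3) Now every right-hand side $\log(M_j/N)$ is at most $\log n$. Truncating the $\xi_i$ at $\log n$ preserves feasibility, so the constraints $\xi_i\le\log n$ can be dropped. The dual of the remaining program ranges over packings. ∎

### 4.2 Packing Hyperrectangles

A *box* of shape $\lambda$ is a product of half-open intervals of lengths $\lambda_1,\dots,\lambda_k$. The next lemma assumes no relationship between the shapes.

**Lemma 3.** *Any finite family of boxes with sides at most 1 and total volume at least $4^k$ can be translated to cover $[0,1)^k$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $C=4^{k-1}$. Call the last side of a box its height, and the product of its other sides its base.

Sort the boxes by decreasing height and cut the list into groups, closing a group as soon as its bases sum to at least $C$. This produces $g$ closed groups and one final, possibly empty, group. In every group the bases sum to less than $2C$.

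Let $\eta_t$ be the smallest height in closed group $t$, and let $\eta_0=1$. By induction, closed group $t$ can cover $[0,1)^{k-1}\times[0,\eta_t)$. All heights in group $t+1$ are at most $\eta_t$, so
$$4C\le\text{total volume}\le2C(\eta_0+\eta_1+\dots+\eta_g).$$
Hence $\eta_1+\dots+\eta_g\ge1$, and stacking the slabs covers the cube. ∎

### 4.3 Putting Everything Together

Let $h_1,\dots,h_k$ be independent uniformly random bijections from $[n]$ to the grid $\{0,1/n,\dots,(n-1)/n\}$. They map potential answers to grid points of $[0,1)^k$. A box *needs* a tuple of $S_j$ if the image of the tuple lies in the projection of the box on $S_j$. A machine holding all tuples that a box needs can report every answer mapped into that box.

An interval of length $\lambda_i\ge1/(2n)$ contains at most $\lceil\lambda_in\rceil\le2\lambda_in$ grid points. The following lemma is proved in Appendix B.

**Lemma 4.** *Fix a balanced database. With probability at least $1-n^{-2}$, every box with sides $\lambda_i\ge1/(2n)$ needs $O\big(m_j\prod_{i\in S_j}\lambda_i+\log^{k+1}n\big)$ tuples of each relation $S_j$.*

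*Proof of Theorem 1.* Ignore the machines with $\varphi(N_c)<1/(2p)$. The others contribute at least $1/2$ to $\Phi(\mathbf N)$, and by Lemma 2(1) each of them has
$$N_c\ge M/(2p). \tag{1}$$
Give each of these machines $2\cdot4^k$ boxes of its optimal shape, and position all the boxes by Lemma 3. Each machine receives the tuples that its boxes need, so every answer is found.

It remains to encode the tuples of $S_j$ needed by one box of machine $c$ in $O(N_c)$ bits. Let $V=\prod_{i\in S_j}\lambda_i$, so that $M_jV\le N_c$. The projection of the box contains $G\le2^{r_j}n^{r_j}V$ grid points.

If the input is dense, use any fixed bijections and send a bitmap. Its length is $G=O(M_jV)=O(N_c)$.

Otherwise, let $T=O(m_jV+\log^{k+1}n)$ be the bound of Lemma 4. Send the index of the needed set among all sets of at most $T$ of the $G$ points. Since
$$\sum_{t\le T}\binom Gt\le\rho_j^{-T}(1+\rho_j)^G,$$
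the length of this index is at most
$$T\log(1/\rho_j)+\rho_jG\log e+1=O\big(M_jV+\log^{k+2}n\big).$$
This is $O(N_c)$ by (1) and $(\star)$. ∎

**Remark.** If tuples are sent verbatim, each is routed without reference to the others, and any initial placement of the data works. The cost rises by a factor $O(\log n)$. It rises by only a constant factor when $\log(1/\rho_j)=\Omega(\log n)$ for all $j$, as for matchings of arity at least two.

## 5 Lower Bounds

The lower bound does not need $(\star)$. Let $\varepsilon=6^{-l}/2$.

**Theorem 5 (Lower Bound).** *If $q$ can be computed within capacities $\mathbf N$ on the balanced databases, or on the matching databases, with cardinalities $m_1,\dots,m_l$, then $\Phi(\mathbf N)\ge\varepsilon$. Consequently $\Phi(\mathbf N/\varepsilon)\ge1$.*

Draw each relation independently and uniformly from its class. Both classes are invariant under permuting the values of a column. Hence each possible tuple belongs to $S_j$ with probability $\rho_j$, and
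$$\mathbb E|q(I)|=n^k\prod_j\rho_j.$$
By averaging, fix the random bits of the algorithm so that it reports at least $\mathbb E|q(I)|/2$ distinct answers in expectation.

Given a message about $S_j$, a tuple is *known* if it belongs to every relation in the class that produces this message. A machine can report $\mathbf a$ only if it knows every $\mathbf a_j$. Otherwise we could replace one relation without changing the machine's messages and make its report false. The next lemma is proved in Appendix C.

**Lemma 6.** *If a message is a function of $S_j$ and has at most $N$ bits, then its set $K$ of known tuples satisfies $\mathbb E|K|\le6Nm_j/M_j$. If $N<1$, then $K$ is empty.*

*Proof of Theorem 5.* Machines with $N_c<1$ report nothing. Fix any other machine $c$, let $K_j$ be its set of known tuples of $S_j$, and set $f_j(a)=\Pr[a\in K_j]/\rho_j$. Then $0\le f_j\le1$, and Lemma 6 gives
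$$\sum_af_j(a)\le6n^{r_j}N_c/M_j.$$
By independence of the relations, the expected number of answers that $c$ reports is at most
$$\mathbb E|q(I)|\cdot n^{-k}\sum_{\mathbf a\in[n]^k}\prod_jf_j(\mathbf a_j).$$

Let $\mathbf u\in[0,1]^l$ attain the minimum in Lemma 2(2). For each variable $x_i$, add a unary atom with the constant function 1 and weight $(1-u(x_i))_+$. Every variable now has total weight at least 1. Friedgut's inequality (Appendix A), together with $f_j^{1/u_j}\le f_j$, gives
$$\sum_{\mathbf a}\prod_jf_j(\mathbf a_j)\le\prod_j\Big(\frac{6n^{r_j}N_c}{M_j}\Big)^{u_j}\prod_in^{(1-u(x_i))_+}\le6^l\,n^k\,\varphi(N_c).$$
The last step uses $\sum_jr_ju_j=\sum_iu(x_i)$ and $y+(1-y)_+=1+(y-1)_+$.

Summing over the machines yields $1/2\le6^l\Phi(\mathbf N)$. The final claim follows from Lemma 2(1). ∎

## 6 General Cost Functions

A cost function $g$ is *doubling* if it is nondecreasing, $g(0)=0$, and $g(2N)\le\beta g(N)$ for all $N$. Here $\beta$ is a constant common to all machines. Linear costs and the well-behaved costs of [8] are doubling. Define
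$$L^*=\min\Big\{\max_cg_c(N_c)\ :\ \mathbf N\in\mathbb Z_{\ge0}^p,\ \Phi(\mathbf N)\ge1\Big\}.$$

**Theorem 7 (Optimal Load).** *Assume $(\star)$ and doubling cost functions. The optimal one-round load of $q$ on balanced databases is $\Theta(L^*)$, with constants that also depend on $\beta$. The same holds on matching databases.*

*Proof.* Multiplying all capacities by a constant multiplies the load by at most a constant. Theorem 1 therefore gives load $O(L^*)$. Conversely, suppose that an algorithm of load $L$ uses capacities $\mathbf N$. Theorem 5 gives $\Phi(\mathbf N/\varepsilon)\ge1$, so $L^*\le\max_cg_c(N_c/\varepsilon)=O(L)$. ∎

**Corollary 8 (Linear Costs).** *Let $g_c(N)=N/w_c$. Assume $(\star)$ and $2p\le\min\{n,M\}$. On balanced or matching databases the optimal load is $\Theta(L^\circ)$, where $L^\circ$ is the least $L$ with*
$$\sum_{c\in[p]}\ \min_{\mathbf u\text{ packing}}\ \prod_j\Big(\frac{Lw_c}{M_j}\Big)^{u_j}\ge1. \tag{2}$$
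*If all $M_j$ equal $M$, then $L^\circ=M/\|\mathbf w\|_{\tau^*}$.*

*Proof.* By Lemma 2, the term of machine $c$ in (2) is at least $\varphi(Lw_c)$. The two are equal unless $Lw_c<\max\{1,M/n\}$. In that case the term is at most $Lw_c/M<1/(2p)$.

Hence $\Phi(L^\circ\mathbf w)\ge1/2$, so $\Phi(2L^\circ\mathbf w)\ge1$ and Theorem 1 applies. Conversely, load $L$ implies $\Phi(L\mathbf w/\varepsilon)\ge1$, and so $L/\varepsilon\ge L^\circ$. For equal sizes, the term of machine $c$ is $\min\{1,Lw_c/M\}^{\tau^*}$. ∎

For matchings we have $M\le kn\log n$, so $(\star)$ already implies $2p\le\min\{n,M\}$. Inequality (2) is the lower bound condition of [8] with $M_j$ in place of $m_j$, and Corollary 8 matches it for every query. For larger $p$, packings no longer suffice.

**Example 9.** Consider $S_1(x,z),S_2(y,z)$ on dense inputs, with $p=n^2$ machines of weight 1. The weights $\mathbf u=(1,1)$, which are not a packing, give $\varphi(N)=O(N^2/n^3)$. So the load is $\Omega(\sqrt n)$, although $m\log n/\|\mathbf w\|_{\tau^*}=O(\log n)$. The dense upper bound of [8] thus implicitly requires every side of a box to span at least one domain value. Theorem 7 has no such restriction.

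## 7 Skewed Inputs

We now allow every database with $|S_j|\le m_j$. Let $m=\max_jm_j$ and $B=kp^2\log n$. A value is *heavy* for $x_i$ if, for some $j$ with $m_j\ge B$, it occurs more than $m_j/B$ times in column $x_i$ of $S_j$. Each variable has at most $lB$ heavy values. As in [14], though with a lower threshold, the heavy values are given to all parties for free.

For a proper subset $X$ of the variables, the *residual query* $q_X$ is obtained by deleting the variables in $X$ and any atom that becomes empty. Let $\Phi_X$ be the function $\Phi$ for $q_X$ with the cardinalities $m_j$.

**Theorem 10 (Skewed Inputs).** *Suppose that $(p\log n)^{2k+2}\le m\le\sqrt n$ and that heavy values are known. On the class of all databases with $|S_j|\le m_j$:*

1. *If $q$ can be computed within $\mathbf N$, then $\Phi_X(\mathbf N/\varepsilon)\ge1$ for every proper subset $X$.*
2. *If $\Phi_X(\mathbf N)\ge1$ for every proper subset $X$, then $q$ can be computed within capacities $O(N_c)$, with success probability at least $1-1/n$.*

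Since $m\le\sqrt n$, every atom of every residual query has $M_j=\Theta(m_j\log n)$. For linear costs and equal cardinalities, the calculation in Corollary 8 gives the optimal load
$$\Theta\big(m\log n/\|\mathbf w\|_{\psi^*}\big),$$
where $\psi^*=\max_X\tau^*(q_X)$ is the edge quasi-packing number of [14].

### 7.1 Lower Bound

*Proof of Theorem 10(1).* Extend a matching database for $q_X$ by writing the value 1 in all columns of $X$. Each deleted atom receives the single tuple $(1,\dots,1)$.

A value that occurs once in a column is not made heavy by that column. The heavy values are therefore the same in all these databases. So an algorithm for $q$ computes $q_X$ on matchings within $\mathbf N$, and Theorem 5 applies. ∎

### 7.2 Upper Bound

*Proof of Theorem 10(2).* We treat the $2^k$ sets $X$ of variables in parallel, computing for each the answers that are heavy exactly on $X$. Call an input tuple *relevant* if its heavy positions are exactly its positions in $X$. Call an atom *small* if $m_j<B$ or all its variables lie in $X$. A small atom has at most $(lB)^k=O(m/p^2)$ relevant tuples.

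Suppose first that every atom with a variable outside $X$ has $m_j\le m/p$. Then there are $O(m/p)$ relevant tuples in all. Since $\Phi_\emptyset(\mathbf N)\ge1$, Lemma 2(1) provides a machine with $N_c=\Omega(m\log n/p)$. This machine receives all of them.

Otherwise, choose and position boxes for $q_X$ as in the proof of Theorem 1. By (1), every machine that is used has $N_c=\Omega(m_j\log n/p)$ for each atom $S_j$ of $q_X$. In particular $N_c=\Omega(m\log n/p^2)$, so it can receive all relevant tuples of the small atoms.

For the other atoms, hash each value of each variable outside $X$ independently and uniformly into $[0,1)$. Send each box the relevant tuples it needs. For one box and one atom, the number $Y$ of these tuples satisfies
$$\mathbb EY\le m_j\prod_{i\in S_j,\ x_i\notin X}\lambda_i=O(N_c/\log n).$$
Changing one hash value changes $Y$ by at most the number of relevant tuples with that value in that column. These numbers are at most $m_j/B$ and sum to at most $km_j$. McDiarmid's inequality (Appendix A) gives
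$$\Pr[Y>\mathbb EY+m_j/p]\le\exp\big(-2B/(kp^2)\big)\le n^{-2}.$$
A union bound over the $O(p)$ choices of set, box and atom completes the proof. ∎

## 8 Tree Networks

Now let the servers sit at the root $o$ of a tree. The leaves are machines and the other nodes are routers. The link into node $v$ carries at most $N_v$ bits.

The message about $S_j$ that $v$ receives must be a function of the shared random bits and of its parent's message about $S_j$. At the root, this message is $S_j$ itself. Routers may thus copy, drop and recode data, but may not combine different relations. A tree of height one gives the model of Section 3.

**Theorem 11 (Tree Networks).** *For every tree and all capacities $\mathbf N$, Section 8.1 defines a maximum flow value $F\in[0,1]$ with the following properties.*

1. *If $q$ can be computed within $\mathbf N$ on balanced or on matching databases, then $F\ge1/\log^{O(1)}n$.*
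2. *If $F>0$, then $q$ can be computed on balanced databases within capacities $O(N_v\log^{2k+4}n/F)$, with success probability at least $1-1/n$. The routers only copy and drop tuples.*

So whenever any algorithm works within $\mathbf N$, ours works within $\mathbf N\cdot\log^{O(1)}n$. The size and height of the tree are unrestricted. The theorem follows from Lemmas 12–14.

### 8.1 The Shape Network

A tree is *layered* if all leaves have the same depth $d$ and all capacities are at least 1. We turn an arbitrary tree into a layered one as follows.

1. Delete each link of capacity below 1 with its subtree, and then each router with no machine below it. If no machine remains, set $F=0$.
2. Give the root capacity $l\cdot n^k$, which suffices for bitmaps of all relations. Label each node by the least capacity on its path from the root, rounded up to a power of two.
3. Bypass every router whose label equals that of its parent.
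4. Subdivide the links into the leaves until all leaves have the same depth. New nodes inherit the label of their leaf.

The labels are the new capacities. After step 3 they strictly decrease along the routers of any path, so $d=O(\log n)$.

**Lemma 12.** *An algorithm for the original tree yields one for the layered tree. Conversely, let $t\ge k\lceil\log n\rceil$. A copy-and-drop algorithm within $t$ times the layered capacities yields one within $2t$ times the original capacities.*

*Proof.* Machines deleted in step 1 know no tuples and report nothing. Let each remaining node receive the messages of the highest node of least capacity on its original root path. A node added in step 4 receives the same messages as its leaf. These messages respect the labels and are functions of the parent's new messages. They also determine the original messages of each leaf.

For the converse, let a bypassed router receive all tuples held by its nearest surviving ancestor. The two have the same label, and every label is at most twice the original capacity. If that ancestor is the root, the bound on $t$ pays for listing the whole database. ∎

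A shape is *dyadic* if its sides are powers of two in $(1/(2n),1]$. There are $O(\log^kn)$ dyadic shapes.

The *shape network* of a layered tree has the root state $(o,(1,\dots,1))$. It also has a state $(v,\lambda)$ for each node $v\ne o$ and each dyadic shape $\lambda$ that fits $N_v$. There is an arc from $(v,\lambda)$ to $(v',\lambda')$ whenever $v'$ is a child of $v$ and $\lambda'\le\lambda$ coordinatewise. At most $|\lambda|$ units of flow may pass through $(v,\lambda)$. We let $F$ be the maximum flow from the root state to the states of the leaves.

### 8.2 Lower Bound

**Lemma 13.** *If $q$ can be computed within the capacities of a layered tree of depth $d$, on balanced or on matching databases, then $F\ge(2d)^{-O(1)}$.*

*Proof.* Fix the random bits as in Section 5.

*Step 1: Planting an answer.* Choose $\mathbf a\in[n]^k$ uniformly. Then choose the relations independently, each $S_j$ uniformly among the members of its class that contain $\mathbf a_j$. Write
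$$z=(z_1,\dots,z_{k+l})=(a_1,\dots,a_k,S_1,\dots,S_l).$$
A pair $(\mathbf a,I)$ with $\mathbf a\in q(I)$ has probability equal to the uniform probability of $I$ divided by $\mathbb E|q(I)|$. So $\mathbf a$ is reported with probability at least $1/2$.

When $\mathbf a$ is reported, let $o=v_0,v_1,\dots,v_d$ be the path to the first machine, in a fixed order, that reports it. For $v\ne o$, let $A_v$ be the event that this path exists and contains $v$. Let $A_o$ be the sure event.

Let $E_{v,j}$ be the event that $v$ knows $\mathbf a_j$. A tuple known at a node is also known at its ancestors, so $A_v\subseteq E_{v,j}$. The relation $S_j$ is uniform in its class and $\mathbf a_j$ is a uniform tuple of $S_j$. Hence Lemma 6 gives $\Pr[E_{v,j}]\le6N_v/M_j$ for $v\ne o$.

*Step 2: Defining side lengths.* For $z\in A_v$ and $i\le k+l$, set
$$s_{v,i}(z)=\frac{\Pr[z_i\mid z_{<i}]}{\Pr[z_i\mid z_{<i},A_v]}.$$
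Then $s_{o,i}=1$, and $s_{v,i}\ge1/n$ for $i\le k$. The chain rule gives
$$\prod_{i=1}^{k+l}s_{v,i}(z)=\Pr[A_v]. \tag{3}$$

If $v$ is an ancestor of $v'$, then
$$\mathbb E\big[s_{v',i}/s_{v,i}\mid A_{v'}\big]\le1. \tag{4}$$
Indeed, the ratio equals $\Pr[z_i\mid z_{<i},A_v]/\Pr[z_i\mid z_{<i},A_{v'}]$. Its expectation given $z_{<i}$ and $A_{v'}$ is a sum of values $\Pr[z_i\mid z_{<i},A_v]$ over distinct $z_i$.

Let $J_j=\{i:i\in S_j\}\cup\{k+j\}$. We claim that for $v\ne o$,
$$\mathbb E\Big[\prod_{i\in J_j}s_{v,i}\ \Big|\ A_v\Big]\le\frac{6N_v}{M_j}. \tag{5}$$
Define a distribution $Q$ by sampling $z$ one coordinate at a time. For $i\in J_j$ use $\Pr[z_i\mid z_{<i}]$. For $i\notin J_j$ use $\Pr[z_i\mid z_{<i},A_v]$, or any rule where this is undefined. The left side of (5) is exactly $Q(A_v)$.

Under $Q$, the tuple $\mathbf a_j$ is still uniform, and $S_j$ is still uniform among the relations containing it. These two determine $E_{v,j}$. So $Q(A_v)\le Q(E_{v,j})=\Pr[E_{v,j}]$, which proves (5).

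*Step 3: Making the sides monotone.* Let $\Gamma=4(k+l)d^2$. Call $z$ *good* if $\mathbf a$ is reported and, for all $i$ and $j$,
$$s_{v_{t'},i}\le\Gamma s_{v_t,i}\quad(0\le t<t'\le d),\qquad\prod_{i\in J_j}s_{v_t,i}\le\frac{6\Gamma N_{v_t}}{M_j}\quad(1\le t\le d).$$
There are at most $2(k+l)d^2$ conditions. The events $A_v$ at any positive depth partition the event that $\mathbf a$ is reported. By (4), (5) and Markov's inequality, each condition fails with probability at most $1/\Gamma$ given that $\mathbf a$ is reported. Thus $\Pr[z\text{ is good}]\ge1/4$.

For good $z$ and $t\ge1$, put
$$\sigma_{t,i}=\min\Big\{1,\max_{t'\ge t}s_{v_{t'},i}\Big\},\qquad\alpha_{t,j}=\frac{\sigma_{t,k+j}}{6\Gamma^{k+2}}.$$
Both are nonincreasing in $t$, and $\sigma_{t,i}\in[1/n,1]$ for $i\le k$. Since $s_{v_t,i}\le\Gamma s_{o,i}=\Gamma$, we have
$$s_{v_t,i}/\Gamma\le\sigma_{t,i}\le\Gamma s_{v_t,i}. \tag{6}$$
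As $|J_j|\le k+1$, it follows that
$$\alpha_{t,j}\prod_{i\in S_j}\sigma_{t,i}\le N_{v_t}/M_j. \tag{7}$$

*Step 4: Removing the extra coordinates.* Fix $t$ and start from $\lambda=(\sigma_{t,1},\dots,\sigma_{t,k})$. For $j=1,\dots,l$ in turn, set $\alpha=\alpha_{t,j}$ and pass over the variables $i\in S_j$ in increasing order, performing
$$(\lambda_i,\alpha)\leftarrow\big(\max\{\alpha\lambda_i,1/n\},\ \min\{1,n\alpha\lambda_i\}\big).$$
This update preserves $\alpha\lambda_i$, never increases $\lambda_i$, and is monotone in both arguments.

If pass $j$ ends with $\alpha=1$, then $M_j\prod_{i\in S_j}\lambda_i\le N_{v_t}$ by (7). Otherwise $\alpha<1$ held throughout the pass, so every side of $S_j$ equals $1/n$. The same inequality then holds because $M_j/n^{r_j}<1\le N_{v_t}$. Later passes only shrink sides, so the final shape fits $N_{v_t}$.

Round the sides down to powers of two and call the result $\lambda^t(z)$. By monotonicity, $\lambda^1(z)\ge\dots\ge\lambda^d(z)$. Pass $j$ multiplies the volume by at least $\alpha_{t,j}$. So (3) and (6) give
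$$|\lambda^t(z)|\ge\delta\Pr[A_{v_t}],\qquad\text{where }\ \delta=2^{-k}(6\Gamma^{k+2})^{-l}\,\Gamma^{-(k+l)}. \tag{8}$$

*Step 5: Routing the flow.* For each good $z$, send $\delta\Pr[z]$ units from the root state along $(v_1,\lambda^1(z)),\dots,(v_d,\lambda^d(z))$. A state $(v,\lambda)$ that is used carries at most $\delta\Pr[A_v]$ units, which is at most $|\lambda|$ by (8). The flow is feasible and has value at least $\delta/4$. ∎

### 8.3 Upper Bound

**Lemma 14.** *On a layered tree of depth $d$ with $F>0$, a copy-and-drop algorithm computes $q$ on balanced databases within capacities $O(N_v\,d\log^{2k+3}n/F)$, with success probability at least $1-1/n$.*

*Proof.* Take a maximum flow. Write $y(e)$ for the flow through state $e$, $y(e,f)$ for the flow on an arc, and $|e|$ for the volume of the shape of $e$. Discard the states without flow.

Each non-root state $f$ independently selects one predecessor $e$, with probability $y(e,f)/y(f)$. This arranges the states into a random tree. Give the root state the box $[0,1)^k$. Going downwards, tile the box of the selected predecessor by boxes of the shape of $f$, and give $f$ an independently and uniformly chosen tile.

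Fix a point $\xi\in[0,1)^k$ and define
$$Z=\sum_{f\text{ leaf state}}\frac{y(f)}{|f|}\,\mathbf 1[\xi\text{ lies in the box of }f].$$
Given the random tree, the box of $f$ contains $\xi$ with probability $|f|$, so $\mathbb EZ=F$. The boxes of $f$ and $f'$ both contain $\xi$ with probability $|f||f'|/|e|$, where $e$ is their lowest common ancestor in that tree.

Let $\pi(f,e)$ be the probability that the path from $f$ to the root visits $e$. Flow conservation gives $\sum_fy(f)\pi(f,e)=y(e)$, by induction from the leaves. Two paths that first meet at $e$ use disjoint sets of random choices below $e$. So $e$ is the lowest common ancestor of $f$ and $f'$ with probability at most $\pi(f,e)\pi(f',e)$. Therefore
$$\mathbb EZ^2\le\sum_e\frac{y(e)^2}{|e|}\le\sum_ey(e)=(d+1)F.$$
It follows that some leaf box contains $\xi$ with probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge F/(d+1)$.

Repeat the construction independently $\lceil(k+2)(d+1)\ln n/F\rceil$ times. With probability at least $1-n^{-2}$, the leaf boxes cover all $n^k$ grid points.

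Hash as in Section 4.3 and send each node the tuples that its boxes need. Every box of a node lies inside a box of its parent, so routers only copy and drop. Each node has $O(d\log^{k+1}n/F)$ boxes. By Lemma 4 and $N_v\ge1$, listing the tuples of one box takes $O(N_v\log^{k+2}n)$ bits. ∎

### 8.4 Cuts Are Not Enough

A *cut* is a set of non-root nodes that meets every root-to-leaf path. Treating its nodes as machines, Theorem 5 shows that $\sum_v\varphi(N_v)\ge\varepsilon$ is necessary on every cut. This condition is far from sufficient.

Let $R$ be a large power of two and $n=R^{20}$. Consider matching databases for
$$q\ \text{:-}\ S_1(z,x_1,x_2),\ S_2(z,x_3,x_4),\ U_1(x_1),\ U_2(x_2),\ U_3(x_3),\ U_4(x_4),$$
with $|S_1|=|S_2|=R^{10}$ and $|U_i|=R^9$. The network has $R$ routers of capacity $M/R$. Each serves $R^3$ machines of capacity $M/R^2$.

**Proposition 15.** *In this instance, every cut has $\sum_v\varphi(N_v)\ge1$. Nevertheless:*

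1. *shapes $\lambda\ge\lambda'$ that fit $M/R$ and $M/R^2$, respectively, cannot both have volume within a constant factor of optimal;*
2. *computing $q$ within capacities $t\mathbf N$, for $t\ge1$, requires $t=\Omega(R^{1/6}/\log^{5/3}n)$.*

*Proof.* The ternary relations have size $M=50R^{10}\log R$. The unary ones have size $11R^9\log R$, which lies between $M/(5R)$ and $M/R$.

The shape with $\lambda_z=1/R$ and all other sides 1 fits $M/R$. The shape with $\lambda_z=1$ and all other sides $1/R$ fits $M/R^2$. Hence $\varphi(M/R)\ge R^{-1}$ and $\varphi(M/R^2)\ge R^{-4}$. For each router, a cut contains either the router or all its machines, which gives the claim about cuts.

Let $\lambda\ge\lambda'$ fit $tM/R$ and $tM/R^2$. The constraints of $S_1$ and $S_2$ give $|\lambda|\le(t/R)^2/\lambda_z$. The unary constraints give $|\lambda'|\le\lambda_z(5t/R)^4$. Thus
$$|\lambda|\,|\lambda'|\le625\,t^6/R^6.$$
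The optimal volumes have product at least $R^{-5}$, so taking $t=1$ proves (1).

Put $\eta=25t^3/\sqrt R$. Every path from the root state to a leaf state uses a router state of volume at most $\eta/R$ or a machine state of volume at most $\eta/R^4$. Each node has $O(\log^5n)$ states, so $F=O(\eta\log^5n)$. Lemma 13 with $d=2$ gives $F=\Omega(1)$, which proves (2). ∎

## 9 Conclusion

On balanced inputs satisfying $(\star)$, a heterogeneous cluster can evaluate a query in one round exactly when the best boxes of its machines have total volume at least 1, up to a constant factor in the capacities. Under the assumptions of Section 7, the same test applied to every residual query handles skew. On trees, the sum of volumes is replaced by a flow through nested shapes. We leave open whether the polylogarithmic gap for trees can be made constant, and what the exact load is on sparse inputs that violate $(\star)$.

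## References

1. F. N. Afrati and J. D. Ullman. Optimizing joins in a map-reduce environment. *EDBT*, 2010.
2. P. Beame, P. Koutris and D. Suciu. Communication steps for parallel query processing. *J. ACM* 64(6), 2017.
3. S. Blanas, P. Koutris and A. Sidiropoulos. Topology-aware parallel data processing: Models, algorithms and systems at scale. *CIDR*, 2020.
4. F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.
5. G. Dinh and J. Demmel. Communication-optimal tilings for projective nested loops with arbitrary bounds. arXiv:2003.00119, 2020.
6. E. Friedgut. Hypergraphs, entropy, and inequalities. *Amer. Math. Monthly* 111(9), 2004.
7. S. Frisk, A. Fan and P. Koutris. K-Join: Combining vertex covers for parallel joins. arXiv:2603.10177, 2026.
8. S. Frisk and P. Koutris. Parallel query processing with heterogeneous machines. arXiv:2501.08896, 2025.
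9. N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37, 2000.
10. H. Groemer. Covering and packing properties of bounded sequences of convex sets. *Mathematika* 29, 1982.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
12. X. Hu and P. Koutris. Topology-aware parallel joins. *Proc. ACM Manag. Data* 2(2), 2024.
13. X. Hu, P. Koutris and S. Blanas. Algorithms for a topology-aware massively parallel computation model. *PODS*, 2021.
14. P. Koutris, P. Beame and D. Suciu. Worst-case optimal algorithms for parallel query processing. *ICDT*, 2016.
15. R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 1992.
16. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
17. J. W. Moon and L. Moser. Some packing and covering theorems. *Colloq. Math.* 17, 1967.

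## A Standard Inequalities

**Friedgut's Inequality [6].** Let $f_j:[n]^{r_j}\to\mathbb R_{\ge0}$, and let $\mathbf u\ge0$ satisfy $u(x_i)\ge1$ for all $i$. Then
$$\sum_{\mathbf a\in[n]^k}\prod_jf_j(\mathbf a_j)\le\prod_j\Big(\sum_af_j(a)^{1/u_j}\Big)^{u_j},$$
where a factor with $u_j=0$ is read as $\max f_j$.

**Sampling Bound.** Let $Y$ be the sum of a fixed number of entries drawn without replacement from a list of numbers in $[0,b]$. By [11, Theorem 4], $\mathbb Ee^{Y/b}$ is at most its value under sampling with replacement, and hence at most $\exp((e-1)\mathbb EY/b)$. Markov's inequality gives
$$\Pr[Y\ge2\,\mathbb EY+bs]\le e^{-s}. \tag{9}$$

**McDiarmid's Inequality [16].** Let $Y$ be a function of independent variables such that changing the $i$-th variable changes $Y$ by at most $c_i$. Then $\Pr[Y\ge\mathbb EY+t]\le\exp(-2t^2/\sum_ic_i^2)$.

## B Hashing a Balanced Relation

*Proof of Lemma 4.* Fix a relation of arity $r$ and density $\rho$, and number its columns $1,\dots,r$. In each column, a box selects a run of consecutive grid points. There are at most $n^{2r}$ choices of nonempty runs; fix one. The preimages $W_1,\dots,W_r$ of the runs are independent uniform subsets of $[n]$ of fixed sizes $|W_i|\le2\lambda_in$.

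We restrict the columns one at a time. For an assignment $b$ to a set $U$ of columns, let $\deg_t(b)$ count the tuples that agree with $b$ and whose first $t$ entries lie in $W_1,\dots,W_t$. Let $n_{t,i}=|W_i|$ for $i\le t$ and $n_{t,i}=n$ for $i>t$. Put $s=(5k+2)\log n$ and $D_t=(1+s)^t\log n$. We maintain, for all $U$ and $b$,
$$\deg_t(b)\le2^t\Delta\Big(\rho\prod_{i\notin U}n_{t,i}+D_t\Big). \tag{10}$$
For $t=0$ this is the definition of a balanced relation.

Assume (10) for $t-1$ and expose $W_t$. If $t\in U$, the left side does not increase and the right side does not decrease. If $t\notin U$, write
$$C=2^{t-1}\Delta,\qquad D=D_{t-1},\qquad\mu=\rho\prod_{i\notin U\cup\{t\}}n_{t,i}.$$
We have $\deg_t(b)=\sum_{w\in W_t}\deg_{t-1}(b,w)$, where $(b,w)$ extends $b$ by the value $w$ in column $t$. Each term is at most $C(\mu+D)$, and the sum over all $w\in[n]$ is at most $C(\mu n+D)$.

If $\mu\ge D$, then $\deg_t(b)\le2C\mu|W_t|$, which gives (10).

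If $\mu<D$, each term is at most $2CD$ and the expected sum is at most $C(\mu|W_t|+D)$. By (9), except with probability $e^{-s}$,
$$\deg_t(b)\le2C\big(\mu|W_t|+(1+s)D\big),$$
which is again (10).

There are at most $l\cdot n^{2k}\cdot k\cdot(n+1)^k\le n^{5k}$ choices of relation, runs, step and assignment. So (10) holds for all of them with probability at least $1-n^{-2}$. Taking $t=r$ and $U=\emptyset$ proves the lemma. ∎

## C Bounding the Known Tuples

*Proof of Lemma 6.* We drop the index $j$. We first show that every set $T$ of $t$ tuples satisfies
$$\Pr[T\subseteq S]\le2\rho^{t/2}. \tag{11}$$

A uniformly random $m$-subset of $[n]^r$ contains $T$ with probability at most $\rho^t$. Apply (9) with $b=1$ and $s=(2k+1)\log n$ to each of the $(n+1)^r$ partial assignments. This shows that the subset is balanced with probability at least $1/2$. Conditioning on that event proves (11) for the balanced class.

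For matchings, we may assume that $T$ is a matching with $t\le m$. Write $(n)_t=n(n-1)\cdots(n-t+1)$. There are $((n)_t)^r/t!$ matchings of size $t$, all equivalent by symmetry, and $S$ contains $\binom mt$ of them. Using $(n)_t\ge(n!)^{t/n}\ge n^{t/2}$, we get
$$\Pr[T\subseteq S]=\frac{(m)_t}{((n)_t)^r}\le\Big(\frac mn\Big)^tn^{-(r-1)t/2}\le\rho^{t/2}.$$

Now consider a message that occurs with probability $\pi$ and has known set $K$. By (11), $\pi\le2\rho^{|K|/2}$, so
$$|K|\le\frac{2\,(1+\log(1/\pi))}{\log(1/\rho)}.$$
There are fewer than $2^{N+1}$ possible messages, so the entropy $\mathbb E\log(1/\pi)$ is at most $N+1$. For $N\ge1$ this gives
$$\mathbb E|K|\le\frac{2(N+2)}{\log(1/\rho)}\le\frac{6N}{\log(1/\rho)},$$
which is the claimed bound.

For $N<1$ the message is always empty, so a known tuple would belong to every relation in the class. This is impossible because $\rho<1$. ∎
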